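\documentclass[10pt, final, conference, letterpaper, onecolumn, oneside]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{mathtools}
\usepackage{bm}

\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{theorem}{\textbf{Theorem}}

\newcommand{\argmax}{\operatornamewithlimits{argmax}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{Analog Network Coding in the Gaussian Diamond Network: A Short Proof of the Optimal Scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The choice of scaling factors that maximizes the analog network coding rate of the Gaussian $N$-relay diamond network is revisited, for fixed real channel gains, independent noises and a power constraint at each relay. Jing and Jafarkhani, and later Agnihotri, Jaggi and Chen, described the optimum: some relays transmit at full power, and the others use matched scaling factors with a common multiplier.

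This paper gives a short proof of that description. A greedy deletion rule finds the full-power relays, and one application of the Cauchy--Schwarz inequality shows that the resulting vector is optimal, and unique up to sign when all gains and powers are nonzero. The proof uses no calculus, convexity or ordering of the relays. The theorem of Agnihotri, Jaggi and Chen needs one correction. It holds when the full-power set is defined by the final value of the multiplier, and this is the form proved here. With the set that their algorithm computes, it fails for a network of three relays, and the loss in rate is unbounded as $N$ grows.
\end{abstract}

\section{Introduction}
\label{sec:intro}
In analog network coding (ANC), a relay transmits a scaled copy of whatever it receives \cite{katti}. A larger scaling factor delivers more signal to the destination, but also more of the relay's noise, so full power at every relay need not be best. The basic setting for this tradeoff is the diamond network, in which $N$ parallel relays connect a source to a destination.

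Under a constraint on the total relay power, the optimal scaling factors have a closed form \cite{gomadam}. Under individual constraints, the problem was solved by Jing and Jafarkhani \cite[Theorem 1]{jing}, whose work is the closest to this paper. They sort the relays, slice the feasible box by spheres, and group the radii into $N$ intervals. An exchange argument gives the best point on each sphere, differentiation gives the best radius in each interval, and a final comparison selects one of the $N$ candidates. Zheng \textit{et al.} \cite{zheng} treat individual and total constraints together using a Karush--Kuhn--Tucker (KKT) analysis. Similar threshold solutions arise in over-the-air computation \cite{cao, liu}.

Agnihotri, Jaggi and Chen \cite[Theorem 1]{ajc} state the solution in another form, and base on it a greedy scheme for layered networks. They examine the stationary points and the Hessian of the received SNR, maximize the SNR on each of the $N$ hyperplanes on which one relay has full power, and then choose the best hyperplane.

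In this paper we prove both the hyperplane solution and the global solution from a single inequality. The formula for the optimum and its value are known \cite{jing}; what is offered here is the proof. It rests on one observation. The equation that defines the common multiplier says exactly that the signal lost by clipping the matched scaling factors can be charged to the noise of the destination. What remains is an inner product in $N+1$ dimensions, and Cauchy--Schwarz bounds it tightly. No candidates have to be compared, and no condition for local optimality has to be shown to be global. The same equation also shows that a greedy rule finds the full-power set. This rule follows the pattern of Michelot's algorithm for projection onto a simplex \cite{michelot}.

One point about the statement in \cite{ajc} must be made at the outset. There, the set $S^k$ is described in words as the set of relays that are saturated at the optimum on the $k^\textrm{th}$ hyperplane, and it is also computed by an explicit recipe. The two do not always agree. We prove the theorem for the former set, for every $N$, and give a correct way to compute that set. For the output of the recipe the theorem is false, as we show by example. Only the diamond network is treated here, and not the extensions in \cite{ajc} to correlated noise or to several layers.

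\textit{Organization:} Section~\ref{sec:sysModel} sets up and normalizes the problem. Section~\ref{sec:diamond} contains the whole proof. Section~\ref{sec:exa} determines when the recipe of \cite{ajc} is optimal and gives two examples in which it is not. Section~\ref{sec:concl} closes with an open direction.

\section{System Model}
\label{sec:sysModel}
A source $s$ communicates with a destination $t$ through the relays $i \in \cN = \{1, \ldots, N\}$. Relay $i$ receives $y_i = h_{si} x_s + z_i$ and transmits $\beta_i y_i$, and the destination receives
\begin{equation*}
y_t = \sum_{i \in \cN} h_{it} \beta_i y_i + z_t .
\end{equation*}
The channel gains are fixed, known real numbers. The input $x_s$ and the noises are independent zero-mean Gaussian variables, of variance $P_s > 0$ for the input and $\sigma^2 > 0$ for each noise. The power constraint $P_i$ of relay $i$ reads
\begin{equation}
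\label{eqn:power}
\beta_i^2 \le \beta_{i,max}^2 = P_i/(h_{si}^2 P_s + \sigma^2), \qquad \beta_{i,max} \ge 0.
\end{equation}

\textit{Problem Formulation:} The scaling vector $\bm{\beta} = (\beta_1, \ldots, \beta_N)$ achieves the rate $\frac{1}{2}\log(1 + SNR_t)$, where
\begin{equation}
\label{eqn:snr}
SNR_t(\bm{\beta}) = \frac{P_s}{\sigma^2} \frac{(\sum_{i} h_{si} \beta_i h_{it})^2}{1 + \sum_{i} \beta_i^2 h_{it}^2}.
\end{equation}
The problem is to maximize \eqref{eqn:snr} subject to \eqref{eqn:power}.

A relay with $h_{si} h_{it} P_i = 0$ adds nothing to the numerator, so we may set $\beta_i = 0$ and discard it. If no relay is left, the rate is zero. We therefore assume that $h_{si} h_{it} P_i \neq 0$ for all $i$, and put
\begin{equation}
\label{eqn:normalize}
a_i = |h_{si}| > 0, \qquad c_i = |h_{it}| \beta_{i,max} > 0, \qquad u_i = \sgn(h_{si})\, h_{it} \beta_i .
\end{equation}
The constraints become $|u_i| \le c_i$, and $SNR_t = (P_s/\sigma^2) F(\bm{u})$ with
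\begin{equation*}
F(\bm{u}) = \frac{(\bm{a} \cdot \bm{u})^2}{1 + \|\bm{u}\|^2}.
\end{equation*}
Replacing each $u_i$ by $|u_i|$ does not decrease $F$, and increases it if $\bm{u}$ has entries of both signs. So it suffices to consider $0 \le u_i \le c_i$.

\section{Diamond Network: The optimal scaling vector from one inequality}
\label{sec:diamond}
For a nonempty set $S \subseteq \cN$, define the multiplier $\lambda_S > 0$ by
\begin{equation}
\label{eqn:balance}
\sum_{j \in S} (\lambda_S a_j - c_j)\, c_j = 1, \qquad \mbox{that is,} \qquad \lambda_S = \frac{1 + \sum_{j \in S} c_j^2}{\sum_{j \in S} a_j c_j}.
\end{equation}
Let $\bm{u}^S$ be the vector with entries $c_i$ for $i \in S$ and $\lambda_S a_i$ for $i \notin S$.

For $K \subseteq \cN$, let $B_K$ be the set of vectors $\bm{u}$ with $0 \le u_i \le c_i$ for all $i$ and $u_i = c_i$ for $i \in K$. The choice $K = \emptyset$ gives the whole problem, and $K = \{k\}$ gives the $k^\textrm{th}$ hyperplane of \cite{ajc}. The following lemma solves both.

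\begin{lemma}
\label{lemma:main}
For every $K \subseteq \cN$, exactly one nonempty set $S \subseteq \cN$ satisfies
\begin{equation}
\label{eqn:saturated}
S = K \cup \{i \in \cN : \lambda_S a_i \ge c_i\}.
\end{equation}
This set is the output of Algorithm 1, and $\bm{u}^S$ is the unique maximizer of $F$ on $B_K$.
\end{lemma}

\medskip
\noindent\begin{minipage}{\linewidth}
\hrule\smallskip
\textbf{Algorithm 1}
\smallskip\hrule\smallskip
1\quad Set $S = \cN$.\\
2\quad \textbf{while} some $i \in S \setminus K$ has $\lambda_S a_i < c_i$, delete one such $i$ from $S$.\\
3\quad \textbf{return} $S$.
\smallskip\hrule
\end{minipage}
\medskip

\begin{IEEEproof}
Each deletion removes a negative term from the sum on the left of \eqref{eqn:balance}, so the remaining terms add up to more than $1$. Hence $S$ stays nonempty, and $\lambda_S$ must decrease to restore equality. A deleted relay therefore satisfies $\lambda_S a_i < c_i$ from then on. When the loop stops, after at most $N-1$ deletions, \eqref{eqn:saturated} holds.

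Now let $S$ be any nonempty solution of \eqref{eqn:saturated}, and write $\lambda = \lambda_S$ and $\bm{v} = \bm{u}^S$. By \eqref{eqn:saturated}, $\bm{v} \in B_K$ and $S = \{i : v_i = c_i\}$. For every $\bm{u} \in B_K$,
\begin{equation}
\label{eqn:key}
0 \;\le\; \lambda\, \bm{a} \cdot \bm{u}
\;=\; \bm{v} \cdot \bm{u} + \sum_{j \in S} (\lambda a_j - c_j)\, u_j
\;\le\; \bm{v} \cdot \bm{u} + 1
\;\le\; \sqrt{1 + \|\bm{v}\|^2}\, \sqrt{1 + \|\bm{u}\|^2}.
\end{equation}
The middle inequality is \eqref{eqn:balance}: each $j \in S$ has $u_j = c_j$ or $\lambda a_j - c_j \ge 0$, so raising $u_j$ to $c_j$ cannot decrease the sum. The last inequality is Cauchy--Schwarz for $(1, \bm{v})$ and $(1, \bm{u})$. Both are equalities at $\bm{u} = \bm{v}$, and the last is strict at every other $\bm{u}$. Thus
\begin{equation}
\label{eqn:value}
F(\bm{u}) \le (1 + \|\bm{v}\|^2)/\lambda^2,
\end{equation}
with equality exactly when $\bm{u} = \bm{v}$. So $\bm{v}$ is the unique maximizer, and it determines $S = \{i : v_i = c_i\}$.
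\end{IEEEproof}

The coefficients $\lambda a_j - c_j$ in \eqref{eqn:key} are, up to a common factor, the KKT multipliers of the problem, although the proof does not use this.

Write $S^\star$ for the set given by Lemma~\ref{lemma:main} when $K = \emptyset$, and $S^k$ for the set given when $K = \{k\}$. The best hyperplanes can now be read off.

\begin{proposition}
\label{prop:hyperplane}
An index $k$ maximizes $F(\bm{u}^{S^k})$ if and only if $k \in S^\star$, and in that case $S^k = S^\star$.
\end{proposition}
\begin{IEEEproof}
The unique maximizer $\bm{u}^{S^\star}$ of $F$ on $B_\emptyset$ lies in the subset $B_{\{k\}}$ exactly when $k \in S^\star$. For such $k$, which exist since $S^\star \neq \emptyset$, it is also the maximizer on $B_{\{k\}}$, so $S^k = S^\star$. For all other $k$ we have $F(\bm{u}^{S^k}) < F(\bm{u}^{S^\star})$.
\end{IEEEproof}

It remains to return to the original variables. In these,
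\begin{equation*}
\lambda_S = \frac{1 + \sum_{j \in S} \beta_{j,max}^2 h_{jt}^2}{\sum_{j \in S} |h_{sj} h_{jt}|\, \beta_{j,max}},
\end{equation*}
and we write $\epsilon_i = \sgn(h_{si} h_{it})$. For positive gains, the signs and absolute values below disappear, and the formula for $\bm{\beta}_{opt}$ is that of \cite[Theorem 1]{ajc}.

\begin{theorem}
\label{thrm:main}
Consider a diamond network as in Section~\ref{sec:sysModel}, with $h_{si} h_{it} P_i \neq 0$ for all $i$. For each $k \in \cN$ there is exactly one set $S^k$ with
\begin{equation}
\label{eqn:Sk}
S^k = \{k\} \cup \big\{i \in \cN : |h_{si}/h_{it}|\, \lambda_{S^k} \ge \beta_{i,max}\big\}.
\end{equation}
Among the feasible vectors with $\beta_k = \epsilon_k \beta_{k,max}$, the unique maximizer of $SNR_t$ is the vector $\bm{\beta}_{opt}^k$ with entries
\begin{equation*}
\beta_{i,opt}^k = \begin{dcases}
\epsilon_i \beta_{i,max}, & i \in S^k,\\
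\frac{h_{si}}{h_{it}}\, \frac{1 + \sum_{j \in S^k} \beta_{j,max}^2 h_{jt}^2}{\sum_{j \in S^k} |h_{sj} h_{jt}|\, \beta_{j,max}}, & i \notin S^k.
\end{dcases}
\end{equation*}
For any $k^\star \in \argmax_{k \in \cN} SNR_t(\bm{\beta}_{opt}^k)$, the vector $\bm{\beta}_{opt} = \bm{\beta}_{opt}^{k^\star}$ maximizes $SNR_t$ over all feasible vectors, and the only other maximizer is $-\bm{\beta}_{opt}$. Moreover $S^{k^\star} = S^\star$, and
\begin{equation}
\label{eqn:optSNR}
SNR_t(\bm{\beta}_{opt}) = \frac{P_s}{\sigma^2} \Bigg[ \frac{\big(\sum_{j \in S^\star} |h_{sj} h_{jt}|\, \beta_{j,max}\big)^2}{1 + \sum_{j \in S^\star} \beta_{j,max}^2 h_{jt}^2} + \sum_{i \notin S^\star} h_{si}^2 \Bigg].
\end{equation}
\end{theorem}
\begin{IEEEproof}
Under \eqref{eqn:normalize}, condition \eqref{eqn:Sk} is \eqref{eqn:saturated} with $K = \{k\}$, and $\bm{\beta}_{opt}^k$ corresponds to $\bm{u}^{S^k}$. By the end of Section~\ref{sec:sysModel}, no maximizer has entries $u_i$ of both signs, and $F(-\bm{u}) = F(\bm{u})$. The claims are thus Lemma~\ref{lemma:main} and Proposition~\ref{prop:hyperplane}, and \eqref{eqn:optSNR} is the right side of \eqref{eqn:value} for $S = S^\star$.
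\end{IEEEproof}

In particular, the $N$ hyperplanes need not be searched: one run of Algorithm 1 with $K = \emptyset$ gives $\bm{\beta}_{opt}$.

\section{Illustration}
\label{sec:exa}
This section is not needed for the proof. It explains why the multiplier in \eqref{eqn:Sk} has to be that of $S^k$ itself.

Taken literally, equation (26) of \cite{ajc} (in the arXiv version) tests the relays against $\lambda_{\{k\}}$, which gives the set
\begin{equation*}
\hat{S}^k = \{k\} \cup \{i : \lambda_{\{k\}} a_i \ge c_i\}.
\end{equation*}
The algorithm of \cite{ajc} starts from $\{k\}$ and repeatedly adds all relays that pass the test, never removing any. It also returns $\hat{S}^k$. Indeed, its first pass adds only nonnegative terms to the sum in \eqref{eqn:balance}, so $\lambda_{\hat{S}^k} \le \lambda_{\{k\}}$ and no further relay is added.

The vector $\bm{u}^{\hat{S}^k}$ is therefore feasible, and its saturated relays are exactly those of $\hat{S}^k$. By the uniqueness in Lemma~\ref{lemma:main}, the recipe finds the global optimum if and only if $\hat{S}^k = S^\star$ for some $k$. This can fail, because a relay that passed the test at $\lambda_{\{k\}}$ may not pass it at the smaller multiplier $\lambda_{\hat{S}^k}$.

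In both examples, $P_s = \sigma^2 = 1$ and all channel gains equal $1$. Then $a_i = 1$, $c_i = \sqrt{P_i/2}$, $\bm{u} = \bm{\beta}$ and $\lambda_{\{k\}} = c_k + 1/c_k$.

\textit{\textbf{Example 1} (Three relays):} Let $P_1 = P_2 = 1/2$ and $P_3 = 8$, so that $\bm{c} = (1/2, 1/2, 2)$. For every $k$ we have $\lambda_{\{k\}} = 5/2 > 2$, so $\hat{S}^k = \cN$. The recipe thus puts all relays at full power and obtains $SNR_t = 18/11$. Algorithm 1 finds $\lambda_{\cN} = 11/6 < 2$, deletes relay $3$, and stops with $\lambda_{\{1,2\}} = 3/2$. The optimum is $\bm{\beta}_{opt} = (1/2, 1/2, 3/2)$, with $SNR_t = 5/3 > 18/11$. {\hspace*{\fill}~\IEEEQEDclosed\par}

\textit{\textbf{Example 2} (Unbounded loss):} Let $N = m+1$ with $m \ge 3$, and let $P_1 = \cdots = P_m = 2/m$ and $P_N = 2m$. Then $c_1 = \cdots = c_m = 1/\sqrt{m}$ and $c_N = \sqrt{m}$. For every $k$ we have $\lambda_{\{k\}} = \sqrt{m} + 1/\sqrt{m}$, so the recipe again saturates all relays, and obtains
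\begin{equation*}
SNR_t = \frac{4m}{m+2} < 4.
\end{equation*}
The set $S = \{1, \ldots, m\}$ has $\lambda_S = 2/\sqrt{m}$, which lies strictly between $c_1$ and $c_N$. Hence $S^\star = S$, and \eqref{eqn:optSNR} gives the optimal value $SNR_t = m/2 + 1$. The recipe loses more than $\frac{1}{2}\log\frac{m+4}{10}$ in rate. {\hspace*{\fill}~\IEEEQEDclosed\par}

\section{Conclusion and Future Work}
\label{sec:concl}
For the diamond network with independent noises and individual power constraints, the optimal ANC scaling vector follows from equation \eqref{eqn:balance} and the inequality \eqref{eqn:key}. The same argument gives the optimum on each hyperplane, uniqueness up to sign, the optimal rate, and a correct greedy algorithm. The scheme of \cite{ajc} for layered networks uses a version of the diamond solution for correlated relay noises, whose saturated set is also formed by a single test. Finding an equally simple and correct rule for that case is a natural next step.

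\end{document}
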